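# How Many Samples Does Subsampled Proximal Newton Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled proximal Newton methods build their Hessian from a few data points. Existing theory asks for at least as many points as the ridge effective dimension. That quantity ignores the non-smooth regularizer, and it equals the size of the dataset when the data matrix has full row rank and there is no ridge term. We show that, for every convex regularizer, the sample size is governed by the *degrees of freedom* of the estimator being computed. We first prove a convergence bound for arbitrary data, in terms of the degrees of freedom at the scale of the current error. We then show that continuous noise in the responses, which may be heavy-tailed, controls all small scales at once. This yields global linear convergence to the exact minimizer, for quadratic and non-quadratic losses, with no restricted eigenvalue condition. For separable regularizers and sub-Gaussian features with any covariance, uniform sampling suffices. We also prove a lower bound, and show that the gain from distributed averaging survives non-smooth regularization.

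## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of a data matrix $X$, and let $y\in\mathbb R^n$ be the responses. We consider the problem

$$\min_{w\in\mathbb R^d}\; G(w):=\sum_{i=1}^n\big[b_i(x_i^Tw)-y_i\,x_i^Tw\big]+r(w), \tag{1}$$

where each $b_i$ is smooth and convex, and $r$ is a convex penalty or constraint. The choice $b_i(u)=u^2/2$ gives the squared loss, and other choices give generalized linear models. Any ridge term $\frac{n\gamma}{2}\|w\|^2$ is included in $r$.

The proximal Newton method [Lee et al., 2014] repeatedly minimizes the sum of $r$ and a quadratic model of the loss. Sub-Sampled Newton methods form the Hessian of the model from $s\ll n$ rows [Xu et al., 2016; Roosta-Khorasani and Mahoney, 2019]. Liu et al. [2017] combined the two ideas into Sub-Sampled Proximal Newton (SSPN). In the distributed method GIANT [Wang et al., 2018], the rows stored on each machine serve as its subsample, and the local steps are averaged.

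The early bounds on $s$ grow with $d$. Li, Wang and Zhang [2019] replaced $d$ by the ridge effective dimension

$$d_{\rm eff}^\gamma=\operatorname{tr}\big(X(X^TX+n\gamma I)^{\dagger}X^T\big)$$

for all three methods, with an extra coherence factor under uniform sampling. The same parameter appears in later work on sketched and subsampled Hessians [Lacotte et al., 2021; Frangella et al., 2024].

### 1.1 Our contributions

A high-dimensional problem is usually made statistically tractable by a non-smooth regularizer, and $d_{\rm eff}^\gamma$ does not see that regularizer. If $\gamma=0$ and $X$ has rank $n$, then $d_{\rm eff}^\gamma=n$, however simple the solution is. This paper asks:

> *Does a regularizer that lowers the statistical complexity of (1) also lower the number of rows that SSPN needs?*

We show that it does. The number $d_{\rm eff}^\gamma$ is the degrees of freedom of ridge regression, and the degrees of freedom play the same role for every convex $r$.

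- In Section 3, we define leverage scores for an arbitrary regularizer and prove a convergence bound for arbitrary responses (Theorem 1). Under continuous noise, one sample of rows gives global linear convergence to any prescribed precision (Theorems 2 and 3).
- In the same section, we bound the leverage scores of all separable regularizers (Theorem 4), remove them by a random rotation (Theorem 5), and prove a lower bound on $s$ (Theorem 6).
- In Section 4, we combine SSPN with GIANT. For the squared loss and almost every $y$, averaging lowers the local sample size for asymptotic rate $\varepsilon$ from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$.

Section 5 treats inexact subproblems, and the appendices contain the proofs.

The proofs rest on two estimates. A Gaussian comparison turns pointwise bounds on leverage into a row-sampling theorem for whole sublevel sets of $G$. A maximal inequality then shows that, with noisy responses, these sets stay simple as they shrink to the minimizer.

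## 2 Notation and Preliminary

**Basic notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\circ$ is the entrywise product, and $g\sim N(0,I_n)$ is independent of everything else. Write $b(u)=\sum_i b_i(u_i)$. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants bounded by a polynomial in $1/\alpha$. The following assumption holds throughout.

**Assumption 1.** Each $b_i$ is $C^2$ with $0<\alpha\le b_i''\le1$. The function $r:\mathbb R^d\to[0,\infty]$ is closed, proper and convex. Problem (1) has a minimizer for every $y$.

For the squared loss, $\alpha=1$. The logistic loss is covered when $Xw$ is bounded on the domain of $r$, because $b_i$ can be modified elsewhere. We do not assume that $G$ is strongly convex. We write $w^\star$ for a minimizer and $G^\star$ for the minimum.

**Degrees of freedom.** Let $\phi(y)=-G^\star$ and $\hat u(y)=Xw^\star$. The function $\phi$ is convex, and its gradient $\hat u$ is $1/\alpha$-Lipschitz. The divergence of $\hat u$ is the degrees-of-freedom statistic of Stein [1981]. For the Lasso it is the rank of the active columns [Tibshirani and Taylor, 2012]. We define the *degrees of freedom at scale $\tau$* by

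$$d_\tau(y)=\frac{2}{\tau^2}\,\mathbb E\big[\phi(y+\tau g)-\phi(y)\big]=\frac1{\tau^2}\int_0^{\tau^2}\mathbb E\,\operatorname{div}\hat u(y+\sqrt t\,g)\,dt .$$

**Leverage scores.** Let $\phi_0(y)=\sup_w\{\langle y,Xw\rangle-\frac12\|Xw\|^2-r(w)\}$, which is $\phi$ for the squared loss. Both $\phi_0$ and $\frac12\|\cdot\|^2-\phi_0$ are convex. Hence $\nabla\phi_0$ is Lipschitz, and $J(y)=\nabla^2\phi_0(y)$ exists almost everywhere with $0\preceq J\preceq I$. For a parameter $k\ge1$, define

$$\ell_i=\operatorname*{ess\,sup}_{y}\ \frac{J_{ii}(y)}{1+\operatorname{tr}J(y)/k},\qquad \ell_{\max}=\max_i\ell_i. \tag{2}$$

These scores depend only on $X$, $r$ and $k$.

If $r-\frac{n\gamma}2\|\cdot\|^2$ is convex and $\gamma>0$, strong convexity gives $J\preceq X(X^TX+n\gamma I)^{-1}X^T$. Then $\ell_i$ is at most the usual ridge leverage score, and $d_\tau\le d_{\rm eff}^\gamma$ for the squared loss.

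**Column coherence.** For $B\subseteq[d]$, let $P_B$ be the orthogonal projection onto the span of the columns indexed by $B$. Set

$$\mu(X)=\max_{B:\,P_B\ne0}\ \frac{n}{\operatorname{tr}P_B}\max_i\,(P_B)_{ii}.$$

**Noise.** When the responses are random, we write $y=\bar y+\xi$, with $\bar y$ fixed and $\xi$ centered and square-integrable.

**Assumption 2.** The noise is a sum $\xi'+\xi''$ of two independent, centered, square-integrable vectors. The coordinates of $\xi''$ are independent, and their densities satisfy $\int_x^\infty u\,q_i(u)\,du\ge\sigma^2q_i(x)$ for all $x$.

The density condition holds for $N(0,\sigma^2)$, for the Laplace law of scale $\sigma$, and for $\sigma$ times a Student variable with finite variance. The coordinates of $\xi'$ may be dependent. Under Assumption 2 we put

$$\mathrm{df}=\frac1{4\sigma^2}\sum_i\operatorname{Cov}\big(\hat u_i(y'),y_i'\big),\qquad y'=\bar y+2\xi .$$

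This is the covariance form of the degrees of freedom [Efron, 2004] at twice the noise level. For $\xi\sim N(0,\sigma^2I)$ it equals $\mathbb E\operatorname{div}\hat u(y')$.

**Statistical dimension.** Suppose that $\bar y=\nabla b(Xw^\natural)$ for some $w^\natural$ with $r(w^\natural)<\infty$. For $\sigma>0$, define

$$\Lambda(v)=\sup_w\Big\{\langle v,X(w-w^\natural)\rangle-\tfrac\alpha2\|X(w-w^\natural)\|^2-r(w)+r(w^\natural)\Big\}\ \ge 0,$$

$$d_{\rm st}=1+\sigma^{-2}\,\mathbb E\big[\Lambda(2\xi)+\Lambda(-2\xi)+\Lambda(\sigma g)\big].$$

Standard risk bounds work by estimating $\Lambda$, since $\frac\alpha2\|X(w^\star-w^\natural)\|^2\le\Lambda(\xi)$. Here are two examples with $\alpha=1$ and $\xi\sim N(0,\sigma^2I)$.

- If $r$ is the indicator of a set $\mathcal K$, then $\Lambda(v)$ is at most half the squared norm of the projection of $v$ onto the closed cone generated by $X(\mathcal K-w^\natural)$. So $d_{\rm st}-1$ is at most $9/2$ times the statistical dimension of that cone [Amelunxen et al., 2014].
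- If $r$ is a norm, then $\Lambda(v)\le r(w^\natural)+\frac12\|v\|^2$ always, and $\Lambda(v)\le2r(w^\natural)$ when the dual norm of $X^Tv$ is at most one. If the latter holds for $v=2\xi$ with probability $1-n^{-2}$, Cauchy–Schwarz gives $d_{\rm st}\le C(1+r(w^\natural)/\sigma^2)$.

## 3 Sub-Sampled Proximal Newton (SSPN)

### 3.1 Algorithm description

Draw $s\le n$ indices $i_1,\dots,i_s$ independently from positive probabilities $p_1,\dots,p_n$, independently of $y$. Let $S\in\mathbb R^{s\times n}$ have rows $e_{i_j}^T/\sqrt{sp_{i_j}}$. Given $w_t$, the next iterate minimizes

$$Q_t(w)=\big\langle\nabla b(Xw_t)-y,\;X(w-w_t)\big\rangle+\tfrac12\big\|SW_t^{1/2}X(w-w_t)\big\|^2+\theta_t\,r(w). \tag{3}$$

Standard SSPN uses $\theta_t=1$ and the *Newton weights* $W_t=\nabla^2b(Xw_t)$. For global convergence we use $W_t=I$ and decrease $\theta_t$ geometrically to one. The two choices of weights coincide for the squared loss.

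For a horizon $N\ge1$ and a failure probability $\delta\in(0,1)$, put

$$K=\max\Big\{1,\ \max_i\frac{\ell_i}{p_i}\Big\},\qquad \Gamma=\log^4(2n)+\log\frac{2N}\delta .$$

Uniform sampling gives $K=\max\{1,n\ell_{\max}\}$. An equal mixture of uniform and leverage score sampling gives $K\le\max\{1,2\sum_i\ell_i\}$.

### 3.2 Our convergence bounds

**Bound for arbitrary responses.** The first result makes no statistical assumption.

**Theorem 1 (Convergence rate).** *Let each $b_i''$ be $L$-Lipschitz. Fix $\varepsilon\in(0,1)$ and $\rho_0>0$, and set*

$$\rho_{t+1}=\varepsilon\rho_t+144\,\alpha^{-2}L\sqrt{\ell_{\max}}\;\rho_t^2 .$$

*Assume that $\rho_1\le\rho_0$, that $G(w_0)-G^\star\le\rho_0^2$, and that $d_\tau(y)\le k$ at the scales $\tau=\rho_t/\sqrt k$ for $0\le t\le N$. Run standard SSPN with a fresh sample of size*

$$s\ge C_\alpha K\Gamma/\varepsilon^2$$

*in each iteration. With probability at least $1-\delta$,*

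$$G(w_t)-G^\star\le\rho_t^2\qquad\text{for all }t\le N .$$

*For the squared loss, $\rho_t=\varepsilon^t\rho_0$, and one sample may be reused in all iterations.*

*Proof.* See Appendix C.1. ∎

**Bound for noisy responses.** Theorem 1 needs $d_\tau(y)$ at scales far below the noise level, where the geometry of $r$ near $w^\star$ may be complicated. The next result controls all of these scales together.

**Theorem 2 (All small scales).** *Under Assumption 2, for every $X$, $r$ and $\bar y$, with probability at least $1-\delta$,*

$$\sup_{0<\tau\le\sigma/4}d_\tau(y)\le\frac{48\,\mathrm{df}}{\delta}.$$

*Proof.* See Appendix B. ∎

Thus for $k\ge48\,\mathrm{df}/\delta$, the hypothesis on $d_\tau$ in Theorem 1 holds for every $\rho_0^2\le\sigma^2k/16$. Continuation in $\theta_t$ reaches this region from any starting point.

**Theorem 3 (Global convergence).** *Let $\bar y=\nabla b(Xw^\natural)$, $k\ge32\,d_{\rm st}/\delta$ and $a^2=\sigma^2k/32$. Take any $w_0$ with $r(w_0)<\infty$, and choose*

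$$\theta_0\ge1+\frac{\|\nabla b(Xw_0)-y\|}{a\sqrt\alpha}+\frac{2r(w_0)}{a^2},\qquad \theta_t=\max\Big\{1,\big(1-\tfrac{\alpha^2}{24}\big)^t\theta_0\Big\}.$$

*Let $t_0=\lceil24\alpha^{-2}\log\theta_0\rceil$. Run (3) with $W_t=I$ and a single sample of size $s\ge C_\alpha K\Gamma$. With probability at least $1-3\delta$, for $t_0\le t\le t_0+N$,*

$$G(w_t)-G^\star\le A_t:=\max\big\{2a^2(1-\alpha/2)^{t-t_0},\ A_{\min}\big\}.$$

*Under Assumption 2 this holds with $A_{\min}=0$. For arbitrary centered square-integrable noise, including that of binary labels, it holds with $A_{\min}=16\sigma^2d_{\rm st}^2/(\delta^2k)$.*

*Proof.* See Appendix C.2. ∎

The contraction rate does not depend on $X$ or $r$. The target precision enters $s$ only through $\log N$, that is, doubly logarithmically.

**Remark 1.** Theorem 2 fails for discrete noise. Take the squared loss, $X=I$, and $r(w)=(1-\eta)\|w\|_1$ restricted to $\|w\|_\infty\le2\eta$, for small $\eta>0$. If $y$ is a uniform sign vector and $\sigma=1$, then $\mathrm{df}=\eta n$. Yet $J(y)=I$, so $d_\tau(y)\to n$ as $\tau\to0$.

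**Bounds on the leverage scores.** It remains to compare $K$ with $k$.

**Theorem 4 (Separable regularizers).** *If $r(w)=\sum_jr_j(w_j)$, then $J_{ii}\le\mu(X)\operatorname{tr}J/n$ almost everywhere. Hence uniform sampling has $K\le\mu(X)\,k$.*

*Suppose that the rows are i.i.d., centered, and satisfy $\|\langle x_1,v\rangle\|_{\psi_2}\le\kappa\|\langle x_1,v\rangle\|_{L_2}$ for all $v$. Then $\mu(X)\le C(\kappa)\log(2nd/\delta)$ with probability at least $1-\delta$, whatever their covariance.*

*Proof.* See Appendix D. ∎

This covers the Lasso, the elastic net, bridge penalties, and box and sign constraints. For such data and fixed $\alpha,\delta,\kappa$, Theorem 3 needs only

$$s=\widetilde O(d_{\rm st})\quad\text{uniformly sampled rows.}$$

For example, take the Lasso with Gaussian noise, column norms $O(\sqrt n)$ and penalty level of order $\sigma\sqrt{n\log(nd)}$. Then $s=\widetilde O(1+\sqrt n\,\|w^\natural\|_1/\sigma)$ suffices, however ill-conditioned the covariance is.

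For other regularizers and for coherent data, a random rotation removes the leverage scores.

**Theorem 5 (No coherence).** *Let $n$ be a power of two and let $S$ be a subsampled randomized Hadamard transform. For every $X$ and $r$, Theorem 3 holds with $s\ge C_\alpha k\log^4(2n)\log^2(2N/\delta)$.*

*Proof.* See Appendix C.3. ∎

**A lower bound.** With far fewer rows than degrees of freedom, a step can make almost no progress.

**Theorem 6 (Necessity).** *Take the squared loss and $\theta_t=1$, and let $\hat u$ be differentiable at $y$, with $J=J(y)\neq0$. Suppose that the sample contains a row $i$ with $J_{ii}>0$. Then there are points $w_t$ with arbitrarily small positive gap such that every $w$ with $Q_t(w)\le Q_t(w_t)$ satisfies*

$$G(w)-G^\star\ge\Big(1-4\sqrt{sp_i/J_{ii}}\Big)\big(G(w_t)-G^\star\big).$$

*If $J_{ii}\le\nu p_i\operatorname{tr}J$ for all $i$, then with probability at least $1-e^{-s/(2\nu)}$ some sampled row makes this factor at least $1-6\sqrt{s/\operatorname{tr}J}$.*

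*Proof.* See Appendix E. ∎

For separable $r$ and uniform sampling, we may take $\nu=\mu(X)$ for almost every $y$. With Gaussian noise, the lower bound is then the degrees-of-freedom statistic $\operatorname{tr}J(y)$. The upper bound from Theorems 1, 2 and 4 is its mean at twice the noise level, times $\mu(X)/\delta$ and logarithms.

### 3.3 Comparison with prior work

For the squared loss with a ridge term, take $k=\max\{1,d_{\rm eff}^\gamma\}$. Theorem 1 then applies to every $y$ and every $\rho_0$. It recovers the SSPN sample sizes of Li, Wang and Zhang [2019] up to logarithmic factors, and it remains informative when $d_{\rm eff}^\gamma=n$.

The closest result is the iterative Hessian sketch of Pilanci and Wainwright [2016], which treats constrained least squares with sub-Gaussian or randomized orthogonal sketches. Their sketch size is the squared Gaussian width of the tangent cone at the empirical solution. For a smooth constraint set this cone contains a half-space, so their bound is of order $\operatorname{rank}X$. The quantity $d_\tau$ also accounts for the curvature of the constraint and the size of the multiplier. Our results further cover row sampling, penalties and non-quadratic losses.

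Agarwal et al. [2012] proved linear convergence of gradient methods down to the statistical precision, under restricted strong convexity and smoothness. Xiao and Zhang [2013] reached arbitrary precision for the Lasso under restricted eigenvalue conditions, and we borrow continuation from them. Theorem 3 uses neither condition. Using noise to exclude degenerate instances is the theme of smoothed analysis, which Li and Singer [2018] applied to the Lasso path by perturbing $X$.

## 4 Distributed Proximal Newton Method

### 4.1 Motivation and algorithm description

Split the rows uniformly at random among $m$ workers, with $s=n/m$ rows each, and keep this partition fixed. In each iteration the workers first aggregate the gradient. Each worker then minimizes (3), using its own rows as the sample with $p_i=1/n$. The driver averages the $m$ solutions. An iteration exchanges a constant number of $d$-dimensional vectors per worker. We call this method *proximal GIANT*.

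### 4.2 Our convergence bounds

**Theorem 7 (Global convergence).** *Replace $\delta$ by $\delta/m$ in $\Gamma$. Then Theorem 3 holds for proximal GIANT, and so does Theorem 1 for the squared loss.*

*Proof.* See Appendix F.1. ∎

For smooth problems, the first-order errors of the workers cancel when averaged. With a non-smooth $r$ the local solutions depend nonlinearly on these errors, but the cancellation persists near the solution.

**Theorem 8 (Gain from averaging).** *Take the squared loss, $\theta_t=1$ and exact local solves. Let $\hat u$ be differentiable at $y$, which holds for almost every $y$. Let $\varepsilon\in(0,1)$ and*

$$s\ge\frac C\varepsilon\,\max\big\{1,\ n\max_iJ_{ii}(y)\big\}\log\frac{2nm}\delta .$$

*With probability at least $1-\delta$ over the partition, every run with $Xw_0$ sufficiently close to $Xw^\star$ satisfies*

$$\limsup_{t\to\infty}\|X(w_t-w^\star)\|^{1/t}\le\varepsilon .$$

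*Proof.* See Appendix F.2. ∎

### 4.3 Comparison with prior work

The $\varepsilon^{-1}$ dependence is due to Wang et al. [2018] and Li, Wang and Zhang [2019] for smooth objectives, and we use their cancellation argument. For sparse regression, Wang et al. [2017] and Jordan et al. [2019] reach the centralized statistical error under restricted eigenvalue conditions, with a local sample size quadratic in the sparsity. In the setting of Theorem 4 and Assumption 2, our local sample size is nearly linear in $d_{\rm st}$, and the iterates approach the centralized optimum to any prescribed precision.

## 5 Inexactly Solving the Subproblems

In practice, (3) is solved only approximately. An error proportional to the target gap is harmless.

**Corollary 9.** *Suppose that $Q_t(w_{t+1})\le\inf Q_t+\eta_t$. Theorem 1 holds with $\eta_t=\rho_{t+1}^2/8$. Theorems 3 and 5 hold with $\eta_t=\alpha A_t/4$, where $A_t=\theta_t^2a^2$ for $t<t_0$. Theorem 7 holds if every worker meets the corresponding tolerance.*

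*Proof.* Appendices C and F.1 prove the theorems in this form. They also show that $Xw$ is bounded on a nonempty sublevel set of $Q_t$. Since $r\ge0$, it follows that $\inf Q_t$ is finite, so the required points exist. ∎

## 6 Conclusion

We showed that the degrees of freedom govern the sample size of SSPN for arbitrary convex regularizers. The ridge effective dimension is the special case of ridge regression. Under continuous noise and bounded coherence, a sample of about the statistical dimension gives global linear convergence to the exact minimizer.

Our bounds count rows and iterations, and the cost of a subproblem depends on $r$. The constants depend polynomially on $1/\alpha$, and $k$ depends linearly on $1/\delta$. For discrete labels, our guarantees go below $A_{\min}$ only when $d_\tau(y)$ is bounded by other means.

## A Random Sampling on Sublevel Sets

Write $E=S^TS-I$. Call a set $T\subset\mathbb R^n$ *$(M,\rho)$-small* if it contains $0$, lies in the ball of radius $M\rho$, and satisfies

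$$\mathbb E\sup_{z\in T}\langle c\circ g,z\rangle\le M\rho\Big(\sum_i\ell_ic_i^2\Big)^{1/2}\qquad\text{for all }c\in\mathbb R^n. \tag{4}$$

Taking $c=e_i$ gives

$$|z_i|\le\sqrt{2\pi}\,M\rho\sqrt{\ell_i}\le3M\rho\sqrt{\ell_i}\qquad\text{for all }z\in T. \tag{5}$$

If $W$ is diagonal and $0\preceq W\preceq I$, then $W^{1/2}T$ is also $(M,\rho)$-small.

**Lemma 10 (Comparison).** *Fix $w^\circ$ with $r(w^\circ)<\infty$, and fix $v^\circ\in\mathbb R^n$. Writing $z=X(w-w^\circ)$, put*

$$\psi(w)=r(w)-r(w^\circ)-\langle v^\circ,z\rangle,\qquad \Phi(v)=\sup_w\big\{\langle v,z\rangle-\tfrac12\|z\|^2-\psi(w)\big\}.$$

*Let $\rho^2=k\tau^2$ and suppose that $\mathbb E\Phi(\tau g)\le\rho^2$. Let $T$ be a set of vectors $z$ arising from points with $\frac12\|z\|^2+\psi(w)\le M_0\rho^2$. Then (4) holds with $M=M_0+2$, and $\mathbb E\sup_T\langle g,z\rangle\le M\rho\sqrt k$.*

*Proof.* The function $\Phi(v)$ differs from $\phi_0(v+v^\circ+Xw^\circ)$ by an affine function, so its Hessian is a translate of $J$.

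Let $\sum_i\ell_ic_i^2\le\rho^2$. By (2), almost everywhere,

$$\sum_ic_i^2J_{ii}\le\rho^2\big(1+\operatorname{tr}J/k\big)=\rho^2+\tau^2\operatorname{tr}J .$$

We use Gaussian interpolation. The covariance $\Sigma_t=(1-t)\operatorname{diag}(c_i^2)+t\tau^2I$ is nonsingular for $t\in(0,1]$. Differentiating the Gaussian density and integrating by parts gives

$$\frac d{dt}\,\mathbb E\Phi(\Sigma_t^{1/2}g)=\frac12\,\mathbb E\Big[\tau^2\operatorname{tr}J-\sum_ic_i^2J_{ii}\Big]\ge-\frac{\rho^2}2 .$$

By continuity at $t=0$, we get $\mathbb E\Phi(c\circ g)\le\frac32\rho^2$.

For every $v$ we have $\sup_T\langle v,z\rangle\le\Phi(v)+M_0\rho^2$. Taking $v=c\circ g$ and rescaling $c$ proves (4). Taking $v=\tau g$ proves the last claim. ∎

**Lemma 11 (Sublevel sets).** *If $d_\tau(y)\le k$ for $\tau=\rho/\sqrt k$, then*

$$T_\rho=\{X(w-w^\star):G(w)-G^\star\le\rho^2\}$$

*is $(3/\alpha,\rho)$-small, and $\|z\|^2\le2\rho^2/\alpha$ on $T_\rho$.*

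*Proof.* Apply Lemma 10 with $w^\circ=w^\star$ and $v^\circ=y-\nabla b(Xw^\star)$. Optimality of $w^\star$ gives $\psi\ge0$, and Assumption 1 gives

$$\tfrac\alpha2\|z\|^2+\psi(w)\le G(w)-G^\star\le\tfrac12\|z\|^2+\psi(w).$$

The left inequality gives the radius and allows $M_0=1/\alpha$. The right inequality gives $\Phi(v)\le\phi(y+v)-\phi(y)-\langle v,Xw^\star\rangle$. Hence $\mathbb E\Phi(\tau g)\le\tau^2d_\tau(y)/2\le\rho^2$. ∎

In the next proof, the passage through the fat-shattering dimension follows Srebro et al. [2010]. The self-bounding step follows Rudelson and Vershynin [2008].

**Lemma 12 (Sampling).** *Let $T$ be $(M,\rho)$-small and $T'$ be $(M,\rho')$-small, with $M\ge1$. Let $\eta\in(0,1)$ and*

$$s\ge CM^4K\eta^{-2}\big(\log^4(2n)+\log(2/\delta)\big).$$

*With probability at least $1-\delta$, we have $|z^TEz'|\le\eta\rho\rho'$ for all $z\in T$ and $z'\in T'$. The same holds for uniform sampling without replacement.*

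*Proof.* The two sets $U_\pm=\{(z/\rho\pm z'/\rho')/(2M):z\in T,\ z'\in T'\}$ are $(1,1)$-small. Their corresponding elements satisfy

$$z^TEz'=M^2\rho\rho'\,(u_+^TEu_+-u_-^TEu_-).$$

It therefore suffices to show that, for a $(1,1)$-small set $U$, the variable $Z=\sup_{u\in U}|u^TEu|$ is at most $\eta/(2M^2)$ with probability at least $1-\delta/2$.

*Covering numbers.* Let $\mathcal F=\{(u_i/\sqrt{p_i})_{i\le n}:u\in U\}$. By (4) and (5),

$$\mathbb E\sup_{f\in\mathcal F}\langle c\circ g,f\rangle\le\sqrt K\,\|c\|,\qquad\|f\|_\infty\le3\sqrt K .$$

Suppose that $I\subseteq[n]$ is shattered with margin $t$. This means that there are levels $a_i$ such that each sign pattern $\epsilon$ has some $f\in\mathcal F$ with $\epsilon_i(f_i-a_i)\ge t$ on $I$. Taking $c=1_I$ gives $t\sqrt{2/\pi}\,|I|\le\sqrt{K|I|}$. Hence $|I|\le2K/t^2$.

We use the following bound [Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8]. Consider a class of functions on $n$ points, with range of length $H$, whose largest set shattered with margin $t/4$ has size $D\ge1$. Its $\ell_\infty$ covering number at radius $t$ is at most

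$$2\,(4nH^2/t^2)^{D\log_2(4eHn/(Dt))}.$$

If $D=0$, one ball suffices. Since $K\le s\le n$, we obtain

$$\log\mathcal N(\mathcal F,\ell_\infty,t)\le CKt^{-2}\log^2(2n)\qquad\text{for }n^{-1/2}\le t\le6\sqrt K. \tag{6}$$

*Chaining.* Let $Y_f=\sum_j\epsilon_jf_{i_j}^2$, with independent random signs $\epsilon_j$. For $q\ge1$, symmetrization gives $\|Z\|_{L_q}\le\frac2s\|\sup_f|Y_f|\|_{L_q}$.

Condition on the indices, and put $R^2=\sup_f\sum_jf_{i_j}^2\le s(1+Z)$. The increments of $Y$ are sub-Gaussian for the metric $2R\|f-f'\|_\infty$. They also satisfy $|Y_f-Y_{f'}|\le2R\sqrt s\,\|f-f'\|_\infty$. Replacing $\mathcal F$ by a $2n^{-1/2}$-net that contains $0$ thus changes the supremum by at most $4R$.

Apply the tail form of Dudley's inequality [Vershynin, 2018, Theorem 8.1.6] to this net. With (6), it gives

$$\big(\mathbb E_\epsilon\sup_f|Y_f|^q\big)^{1/q}\le CR\sqrt K\,\big(\log^2(2n)+\sqrt q\big).$$

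Therefore $\|Z\|_{L_q}\le\beta\sqrt{1+\|Z\|_{L_q}}$, where $\beta=C\sqrt{K/s}\,(\log^2(2n)+\sqrt q)$. It follows that $\|Z\|_{L_q}\le\beta+\beta^2$. Markov's inequality with $q=\log(2e/\delta)$ gives the required bound.

Finally, $Z^q$ is a convex function of $\sum_je_{i_j}$. Its mean under uniform sampling without replacement is therefore no larger than with replacement [Hoeffding, 1963; Gross and Nesme, 2010]. ∎

## B Degrees of Freedom at All Small Scales

Define the Ornstein–Uhlenbeck semigroup

$$\mathcal P_tf(v)=\mathbb Ef\big(e^{-t}v+\sigma\sqrt{1-e^{-2t}}\,g\big).$$

It preserves convexity and quadratic growth.

**Lemma 13.** *Under Assumption 2, $\mathbb E\,\mathcal P_tf(\xi)\le\mathbb Ef(\xi)$ for every $t\ge0$ and every convex $f$ of at most quadratic growth.*

*Proof.* For $t>0$, the function $f_t=\mathcal P_tf$ is smooth and convex, and its first two derivatives grow at most linearly. It satisfies $\partial_tf_t=\sigma^2\Delta f_t-\langle v,\nabla f_t\rangle$.

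Monotonicity of the gradient gives $\mathbb E\langle\xi',\nabla f_t(\xi)\rangle\ge\mathbb E\langle\xi',\nabla f_t(\xi'')\rangle=0$. For a nondecreasing $C^1$ function $\chi$ of linear growth, Fubini's theorem gives

$$\mathbb E\,\xi_i''\chi(\xi_i'')=\int\chi'(x)\int_x^\infty u\,q_i(u)\,du\,dx\ge\sigma^2\,\mathbb E\chi'(\xi_i'').$$

Apply this to $\partial_if_t$ with all other variables fixed, and sum over $i$. We obtain $\mathbb E\langle\xi,\nabla f_t(\xi)\rangle\ge\sigma^2\mathbb E\Delta f_t(\xi)$. Hence $\mathbb Ef_t(\xi)$ is nonincreasing in $t$, and it is continuous at $t=0$. ∎

The next proof adapts Garsia's [1965] proof of the maximal ergodic theorem. The law of $\xi$ need not be invariant under $\mathcal P_t$. Lemma 13 can replace invariance because the maximal function is convex.

**Lemma 14 (Maximal inequality).** *Let $\Psi\ge0$ be convex and of at most quadratic growth, and let $\mathbb E\Psi(2\xi)\le H$ with $H>0$. Under Assumption 2, with probability at least $1-\delta$,*

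$$\frac2{\tau^2}\,\mathbb E_g\big[\Psi(\xi+\tau g)-\Psi(\xi)\big]\le\frac{12H}{\sigma^2\delta}\qquad\text{for all }0<\tau\le\sigma/4 .$$

*Proof.* For $\eta\in[0,1]$, convexity and $\Psi\ge0$ give

$$\Psi((1+\eta)v)\le\Psi(v)+\eta\Psi(2v),\qquad\Psi((1-\eta)v)\ge\Psi(v)-\eta\Psi(2v). \tag{7}$$

The second bound and Jensen's inequality give $\Psi(v)\le\mathcal P_h\Psi(v)+h\Psi(2v)$ for every $h>0$.

Let $\lambda=2H/\delta$. For an integer $j_0$, define the convex function

$$F=\max_{0\le j\le j_0}\big(\mathcal P_{jh}\Psi-jh\lambda\big).$$

Where $F>\Psi$, the maximum is attained at some $j\ge1$, so $F\le\mathcal P_hF-h\lambda$. Elsewhere $F=\Psi\le\mathcal P_hF+h\Psi(2\,\cdot)$. Lemma 13 now yields

$$0\le\mathbb E(F-\mathcal P_hF)(\xi)\le-h\lambda\,\mathbb P\big(F(\xi)>\Psi(\xi)\big)+hH .$$

So this probability is at most $\delta/2$. Let $j_0\to\infty$, and then let $h\to0$ through powers of two. The events increase, and $\mathcal P_t\Psi$ is continuous in $t$. Together with Markov's inequality, this shows that with probability at least $1-\delta$,

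$$\Psi(2\xi)\le\lambda\qquad\text{and}\qquad\mathcal P_t\Psi(\xi)\le\Psi(\xi)+\lambda t\ \text{ for all }t>0 .$$

Given $\tau\le\sigma/4$, choose $t$ with $\sigma^2(1-e^{-2t})=4\tau^2$. Then $\eta:=1-e^{-t}\le t\le3\tau^2/\sigma^2$, and

$$\xi+\tau g=\tfrac12(1+\eta)\xi+\tfrac12\big(e^{-t}\xi+2\tau g\big).$$

By convexity and (7), $\mathbb E_g\Psi(\xi+\tau g)-\Psi(\xi)\le\frac12\eta\lambda+\frac12t\lambda\le3\lambda\tau^2/\sigma^2$. ∎

*Proof of Theorem 2.* Take $\Psi(v)=\phi(\bar y+v)-\phi(\bar y)-\langle\hat u(\bar y),v\rangle$. The left side in Lemma 14 is then $d_\tau(y)$. Convexity gives $\Psi(2\xi)\le\langle2\xi,\hat u(\bar y+2\xi)-\hat u(\bar y)\rangle$, so $\mathbb E\Psi(2\xi)\le4\sigma^2\mathrm{df}$. Apply Lemma 14 and let $H$ decrease to $4\sigma^2\mathrm{df}$. ∎

## C Convergence of SSPN

We repeatedly use the fact that a closed convex function is continuous on every segment in its domain.

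### C.1 Proof of Theorem 1

Fix $t<N$. Write $\rho=\rho_t$, $\rho'=\rho_{t+1}$ and $E_t=W_t^{1/2}EW_t^{1/2}$. The assumption $\rho_1\le\rho_0$ implies $\rho'\le\rho$.

Condition on the past, and apply Lemmas 11 and 12 to $W_t^{1/2}T_\rho$ and $W_t^{1/2}T_{\rho'}$. With probability at least $1-\delta/N$,

$$|z^TE_th|\le\tfrac\varepsilon4\rho\rho',\qquad|z^TE_tz|\le\tfrac\varepsilon4\rho'^2\qquad\text{for all }h\in T_\rho,\ z\in T_{\rho'}. \tag{8}$$

For the squared loss these events do not involve the iterates, so a union bound also covers a reused sample.

Assume (8) and $G(w_t)-G^\star\le\rho^2$. Put $h=X(w_t-w^\star)$ and $z=X(w-w^\star)$. Up to an additive constant,

$$Q_t(w)=G(w)+R(z)+\tfrac12(z-h)^TE_t(z-h).$$

Here $R$ is the second-order Taylor polynomial of $b$ at $Xw_t$, minus $b$, evaluated at $Xw^\star+z$. It satisfies $|\partial_iR(z)|\le\frac L2(z_i-h_i)^2$. For $z\in T_{\rho'}$, Lemma 11 and (5) therefore give

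$$|R(z)-R(0)|\le\tfrac L2\|z\|_\infty(\|z\|+\|h\|)^2\le36\,\alpha^{-2}L\sqrt{\ell_{\max}}\;\rho'\rho^2 .$$

The convex set $\{w:Q_t(w)\le Q_t(w^\star)+\rho'^2/8\}$ contains $w^\star$ and $w_{t+1}$. Suppose that it contains a point with gap greater than $\rho'^2$. It then contains a point with gap exactly $\rho'^2$. At that point,

$$\rho'^2\le\tfrac18\rho'^2+\big(|R(z)-R(0)|+|z^TE_th|\big)+\tfrac12|z^TE_tz|\le\big(\tfrac18+\tfrac14+\tfrac18\big)\rho'^2,$$

by (8) and the definition of $\rho'$. This is impossible, so $G(w_{t+1})-G^\star\le\rho'^2$. ∎

### C.2 Proof of Theorem 3

Let $G_\theta$ denote (1) with $r$ replaced by $\theta r$.

**Lemma 15 (One step).** *Let $W_t=I$. Fix $w^\circ$ with $r(w^\circ)<\infty$, and put $F=G_{\theta_t}-G_{\theta_t}(w^\circ)$. Let $A>0$ and $F(w_t)\le A$. Suppose that $|z^TEz'|\le\omega:=\alpha A/20$ for all $z,z'$ in $\{X(w-w^\circ):F(w)\le A\}$. Then every point that minimizes $Q_t$ to within $\alpha A/4$ has $F\le(1-\alpha/2)A$.*

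*Proof.* Put $z=X(w-w^\circ)$, $h=X(w_t-w^\circ)$ and $q=(z-h)^TE(z-h)$. After a constant is added to $Q_t$, Assumption 1 gives

$$F(w)+\tfrac12q\le Q_t(w)\le F(w)+\tfrac{1-\alpha}2\|z-h\|^2+\tfrac12q .$$

Let $w_c=(1-\alpha)w_t+\alpha w^\circ$. Strong convexity of $b$ gives

$$F(w_c)\le(1-\alpha)A-\tfrac12\alpha^2(1-\alpha)\|h\|^2.$$

At $w_c$ we have $z-h=-\alpha h$, so $Q_t(w_c)\le(1-\alpha)A+\omega/2$.

Suppose that the convex set $\{Q_t\le Q_t(w_c)+\alpha A/4\}$ contains a point with $F>(1-\alpha/2)A$. Since it contains $w_c$, it contains a point with $F=(1-\alpha/2)A$. At that point $|q|\le4\omega$, so

$$(1-\tfrac\alpha2)A\le(1-\alpha)A+\tfrac{\alpha A}4+\tfrac52\omega=(1-\tfrac{5\alpha}8)A .$$

This is a contradiction. ∎

**A fixed reference set.** Write $z=X(w-w^\natural)$, and put

$$\psi(w)=r(w)-r(w^\natural),\qquad V(w)=\tfrac\alpha2\|z\|^2+\psi(w),\qquad T^\natural=\{z:V(w)\le3a^2\}.$$

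By Markov's inequality, with probability at least $1-\delta$,

$$\Lambda(2\xi)+\Lambda(-2\xi)\le\sigma^2d_{\rm st}/\delta\le a^2. \tag{9}$$

Assume (9). By the definition and convexity of $\Lambda$, every $w$ satisfies

$$|\langle\xi,z\rangle|\le\tfrac12\big(V(w)+a^2\big),\qquad V(w)\ge-\Lambda(0)\ge-\tfrac12a^2. \tag{10}$$

Evaluating $V$ at the midpoint of $w$ and $w^\natural$ gives $-\frac12a^2\le\frac12V(w)-\frac\alpha8\|z\|^2$. Hence $V(w)\le3a^2$ implies $\|z\|^2\le16a^2/\alpha$ and $\frac12\|z\|^2+\psi(w)\le11a^2/\alpha$.

Apply Lemma 10 with $w^\circ=w^\natural$, $v^\circ=0$ and $\rho=a$, so that $\tau\le\sigma$. Its hypothesis holds because $\Phi\le\Lambda$ and $\mathbb E\Lambda(\tau g)\le\mathbb E\Lambda(\sigma g)\le a^2$. So $T^\natural$ is $(13/\alpha,a)$-small. By Lemma 12, with probability at least $1-\delta/2$,

$$|z^TEz'|\le\alpha a^2/20\qquad\text{for all }z,z'\in T^\natural. \tag{11}$$

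**The continuation phase.** Let $B(z)=b(Xw^\natural+z)-b(Xw^\natural)-\langle\bar y,z\rangle$ and $f(z)=B(z)-\langle\xi,z\rangle$. Then

$$F_\theta(w):=G_\theta(w)-G_\theta(w^\natural)=f(z)+\theta\psi(w).$$

Let $\theta\ge1$, $\bar w=w^\natural+(w-w^\natural)/\theta$ and $\bar z=z/\theta$. Convexity gives $\psi(w)\ge\theta\psi(\bar w)$. With (10), it follows that

$$F_\theta(w)\ge\theta^2V(\bar w)-\theta\langle\xi,\bar z\rangle\ge\tfrac12\theta^2\big(V(\bar w)-a^2\big).$$

So $F_\theta(w)\le\theta^2a^2$ implies $V(\bar w)\le3a^2$, and therefore

$$z\in\theta T^\natural,\qquad f(z)\le\tfrac12\|z\|^2+|\langle\xi,z\rangle|\le10\,\theta^2a^2/\alpha. \tag{12}$$

We prove by induction that $F_{\theta_t}(w_t)\le\theta_t^2a^2$ for $t\le t_0$. For $t=0$, strong convexity of $b$ and the choice of $\theta_0$ give

$$F_{\theta_0}(w_0)\le\frac{\|\nabla b(Xw_0)-y\|^2}{2\alpha}+\theta_0r(w_0)\le\theta_0^2a^2 .$$

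Suppose that the claim holds at $t<t_0$. By (11) and (12), Lemma 15 applies with $w^\circ=w^\natural$ and $A=\theta_t^2a^2$. It gives $F_{\theta_t}(w_{t+1})\le(1-\alpha/2)\theta_t^2a^2$.

Write $\theta_{t+1}=(1-c)\theta_t$, where $0\le c\le\alpha^2/24$. Since $F_{\theta_{t+1}}=(1-c)F_{\theta_t}+cf$, the bound (12) yields

$$F_{\theta_{t+1}}(w_{t+1})\le\Big(1-\frac\alpha2+\frac{10c}\alpha\Big)\theta_t^2a^2\le(1-2c)\,\theta_t^2a^2\le\theta_{t+1}^2a^2 .$$

This completes the induction.

We have $\theta_{t_0}=1$. Also, $G(w^\natural)-G^\star\le\Lambda(\xi)\le a^2$ by (9) and convexity. Hence $G(w_{t_0})-G^\star\le2a^2$.

**The final phase.** The function $\Psi(v)=\sup_w\{\langle v,z\rangle-B(z)-\psi(w)\}$ satisfies $0\le\Psi\le\Lambda$. It differs from $\phi(\bar y+v)$ by an affine function.

Under Assumption 2, apply Lemma 14 with $H=\sigma^2d_{\rm st}$. With probability at least $1-\delta$, we get $d_\tau(y)\le12d_{\rm st}/\delta\le k$ for all $\tau\le\sigma/4$.

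Without Assumption 2, we use (9) to get

$$\mathbb E_g\Psi(\xi+\tfrac\sigma2g)\le\tfrac12\Lambda(2\xi)+\tfrac12\mathbb E\Lambda(\sigma g)\le\sigma^2d_{\rm st}/\delta .$$

Convexity in $\tau$ then gives $d_\tau(y)\le4\sigma d_{\rm st}/(\delta\tau)$ for $\tau\le\sigma/2$. This is at most $k$ whenever $k\tau^2\ge A_{\min}$.

For $t\ge t_0$ we have $A_{\min}\le A_t\le2a^2=k(\sigma/4)^2$. In both cases, Lemma 11 therefore applies with $\rho^2=A_t$. Condition on $y$ and apply Lemma 12 to the $N$ sets with $t_0\le t<t_0+N$, with $\eta=\alpha/20$ and total failure probability $\delta/2$. Lemma 15 with $w^\circ=w^\star$ now gives, by induction,

$$G(w_{t+1})-G^\star\le(1-\alpha/2)A_t\le A_{t+1}.$$

The failure probabilities sum to at most $3\delta$. ∎

### C.3 Proof of Theorem 5

Appendix C.2 uses the law of $S$ only through Lemma 12. By the last claim of Lemma 10, the sets $U_\pm$ arising there have radius at most one and Gaussian width at most $\sqrt k$. Adjoining a unit vector makes the radius exactly one and adds at most one to the width.

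Theorem 3.3 of Oymak et al. [2015] states that a set of radius one and width $w$ satisfies $\sup|u^TEu|\le\eta<1$ with probability at least $1-2e^{-x}$, provided that

$$s\ge C(1+x)^2\log^4(n)\,\max\{1,w^2\}/\eta^2 .$$

Use this in place of the bound on $Z$ in Lemma 12. ∎

## D Leverage Scores of Separable Regularizers

*Proof of Theorem 4.* First let every $r_j$ be smooth and strongly convex. Then $J=X(X^TX+R)^{-1}X^T$ for a positive diagonal matrix $R$ that depends on $y$. Such a matrix is a mixture of column projections (see Mutný et al. [2020]), as we now verify.

Put $Z=XR^{-1/2}$, and let $v$ be any vector. The matrix determinant lemma and expansion in principal minors give

$$\det(I+Z^TZ)\,(1-v^TJv)=\det\big(I+Z^T(I-vv^T)Z\big)=\sum_{B\subseteq[d]}\det(Z_B^TZ_B)\,(1-v^TP_Bv).$$

Hence $J=\sum_B\pi_BP_B$, with probabilities $\pi_B\propto\det(Z_B^TZ_B)$. Each projection satisfies $n(P_B)_{ii}\le\mu(X)\operatorname{tr}P_B$, so

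$$\mu(X)\,\Delta\phi_0-n\,\partial_i^2\phi_0\ge0. \tag{13}$$

As an inequality between distributions, (13) is preserved under pointwise limits of finite convex functions. We reach a general separable $r$ through three such limits.

1. A Lipschitz $r$ is the uniform limit of its mollifications. So (13) holds for $r+\eta\|w\|^2$ when $r$ is Lipschitz and $\eta>0$.
2. A closed $r$ is the increasing limit of its separable Lipschitz envelopes $\inf_{w'}\{r(w')+j\|w-w'\|_1\}$. With the coercive term $\eta\|w\|^2$ present, the optimal values converge.
3. The optimal values also converge as $\eta\downarrow0$.

This proves the bound on $J_{ii}$, and (2) gives $\ell_i\le\mu(X)k/n$.

For the second claim, it suffices to consider sets $B$ with nonsingular covariance, since the columns in any other set are almost surely dependent. Whitening these columns does not change $P_B$. Put $t=|B|\log(2nd/\delta)$.

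If $n\le C(\kappa)t$, then $(P_B)_{ii}\le1\le C(\kappa)t/n$. Otherwise, with probability at least $1-3ne^{-3t}$, we have $X_B^TX_B\succeq\frac n2I$ [Vershynin, 2018, Theorem 4.6.1] and, by a net argument, $\max_i\|x_{i,B}\|^2\le C(\kappa)t$. Then $(P_B)_{ii}\le2C(\kappa)t/n$. There are at most $d^q$ sets of size $q$, and $\sum_{q\ge1}3nd^q(\delta/2nd)^{3q}\le\delta$. ∎

## E The Lower Bound

*Proof of Theorem 6.* Put $x=\sqrt{sp_i/J_{ii}}$. We may assume that $x<1/4$. Let

$$D(v)=\phi(y+v)-\phi(y)-\langle\hat u(y),v\rangle=\tfrac12v^TJv+o(\|v\|^2).$$

For every $w$, with $z=X(w-w^\star)$, we have

$$G(w)-G^\star\ge\langle v,z\rangle-D(v), \tag{14}$$

with equality when $w$ solves (1) for the response $y+v$.

Let $w_t$ solve (1) for the response $y+\eta e_i$, where $\eta\downarrow0$. Put $h=X(w_t-w^\star)$ and $A=G(w_t)-G^\star$. Then

$$h_i=\eta J_{ii}+o(\eta),\qquad A=\tfrac12\eta^2J_{ii}+o(\eta^2).$$

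Let $Q_t(w)\le Q_t(w_t)$, and put $A'=G(w)-G^\star$. We may assume that $A'\le A$. Since $\frac12\|h\|^2\le A$ and $\frac12\|z\|^2\le A'$,

$$\frac{(z_i-h_i)^2}{2sp_i}\le\tfrac12\|S(z-h)\|^2\le A-A'+\tfrac12\|z-h\|^2\le A-A'+\big(\sqrt A+\sqrt{A'}\big)^2\le4A .$$

Thus $z_i\ge(1-2x)\eta J_{ii}-o(\eta)$. Taking $v=(1-2x)\eta e_i$ in (14) gives $A'\ge((1-2x)^2-o(1))A$, uniformly in $w$. For small $\eta$ this is at least $(1-4x)A$.

For the last claim, let $i$ be drawn from $p$. The variable $J_{ii}/(p_i\operatorname{tr}J)$ lies in $[0,\nu]$ and has mean one. It is therefore at least $1/2$ with probability at least $1/(2\nu)$. Some sampled row has this property with probability at least $1-e^{-s/(2\nu)}$, and for that row $4x\le6\sqrt{s/\operatorname{tr}J}$. ∎

## F Convergence of Proximal GIANT

### F.1 Proof of Theorem 7

Each worker holds a uniform sample drawn without replacement, which Lemma 12 covers. Since $W_t=I$, none of the sets to which that lemma is applied depends on the partition. A union bound therefore gives the sampling events of Appendix C for all workers at once.

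Each step of Appendix C places every local solution in a common sublevel set of a convex function. The average lies in the same set, so the inductions are unchanged. ∎

### F.2 Proof of Theorem 8

Let $E_j$ be the matrix $E$ of worker $j$, and put $\Omega_j=J^{1/2}E_jJ^{1/2}$. The workers partition the rows, so $\sum_j\Omega_j=0$.

The matrix $\Omega_j+J$ is an average of $s$ matrices $nJ^{1/2}e_ie_i^TJ^{1/2}$. Each has norm at most $n\max_iJ_{ii}$, and their mean is $J\preceq I$. The matrix Bernstein inequality holds without replacement [Tropp, 2015; Gross and Nesme, 2010]. It gives $\max_j\|\Omega_j\|\le\sqrt\varepsilon/2$ with probability at least $1-\delta$. On this event every $I+JE_j$ is invertible.

**Linearizing a local solution.** Put $h=X(w_t-w^\star)$ and $z=X(w-w^\star)$. A point $w$ solves the subproblem of worker $j$ exactly when it solves (1) for the response $y+E_j(h-z)$. Write $\hat u(y+v)-\hat u(y)=Jv+\omega(v)$, where $\omega$ is continuous and $\omega(v)=o(\|v\|)$. The vectors $z$ arising from local solutions form a convex set, and they are exactly the solutions of

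$$z=(I+JE_j)^{-1}\big[JE_jh+\omega(E_j(h-z))\big]. \tag{15}$$

There are $r_0>0$ and $C_0\ge1$ such that the right side has norm at most $C_0\|h\|+\frac12\|z\|$ whenever $\|h\|,\|z\|\le r_0$. Suppose that $2C_0\|h\|<r_0$. Brouwer's theorem gives a solution with $\|z\|\le2C_0\|h\|$, and no solution has $2C_0\|h\|<\|z\|\le r_0$. By convexity, every solution has $\|z\|\le2C_0\|h\|$.

Substituting this into (15) and averaging over the workers gives

$$X(w_{t+1}-w^\star)=\mathcal Mh+o(\|h\|),\qquad\mathcal M=\frac1m\sum_j(I+JE_j)^{-1}JE_j .$$

**Cancellation.** We have $(I+JE_j)^{-1}J=J^{1/2}(I+\Omega_j)^{-1}J^{1/2}$. The nonzero eigenvalues of $\mathcal M$ are therefore those of

$$\frac1m\sum_j(I+\Omega_j)^{-1}\Omega_j=-\frac1m\sum_j(I+\Omega_j)^{-1}\Omega_j^2 ,$$

where the equality uses $\sum_j\Omega_j=0$. This matrix has norm at most $\varepsilon/2$, so the spectral radius of $\mathcal M$ is at most $\varepsilon/2$.

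Choose a norm on $\mathbb R^n$ in which $\mathcal M$ has operator norm at most $3\varepsilon/4$. On a sufficiently small ball in that norm, each iteration contracts $h$ by the factor $\varepsilon$. The theorem follows from the equivalence of norms. ∎
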